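# A Complexity Dichotomy for Robust Supervised Learning Models with Support Constraints

Claude

*Autonomous unpublished manuscript*

A Wasserstein robust learning model becomes less conservative when it uses the support of the data, but few such models are known to be exactly solvable. For a Lipschitz loss raised to the power $p$, Sim, Zhao and Zhou (2021) replace the type-$p$ model by a tractable upper bound. We determine when a replacement is needed. To each piecewise smooth convex loss $g$ we assign a critical order $p^*(g)$, defined by one scalar inequality. For every semialgebraic convex loss, the type-$p$ model with a polytope as support is solvable in polynomial time if $p\ge p^*(g)$ and is NP-hard otherwise. The Huber loss has critical order 2, and the hardness result extends to the logistic loss at every finite order. On the tractable side, we give exact convex programs over arbitrary convex supports, both for powers of piecewise affine losses and for differentiable losses. The earlier bound is the restriction of the first program in which certain weights are equal. It can overestimate the worst-case expected loss by a factor approaching $2^{p-1}$, and never by more.

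*Key words:* regression, classification, robust optimization, Wasserstein distance, computational complexity

## 1. Introduction

A data-driven robust learning model minimizes the worst expected loss over a Wasserstein ball around the empirical distribution. Duality reduces this worst case to one maximization over the support set for each sample. These maximizations are convex problems when the loss is piecewise concave in the data (Mohajerin Esfahani and Kuhn 2018, Kuhn et al. 2025). The losses of linear regression and classification are convex in the data, so they need other arguments.

For the type-1 distance, Shafieezadeh-Abadeh et al. (2019) give exact reformulations when the loss is piecewise affine or the support is the whole space. Belbasi et al. (2023) point out that, with bounded features, tractable reformulations are available only for piecewise affine losses. Sim, Zhao and Zhou (2021) treat the type-$p$ distance and the loss $\ell^p$, where $\ell$ is convex and Lipschitz. Their Theorems 3 and 4 give an upper bound that is tractable in the same two cases. They prove it exact for $p=1$, and for least squares with $p=2$ and unrestricted support.

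For unrestricted support, much more is now known. Extending Blanchet et al. (2019), Wu et al. (2022) characterize the losses for which the robust model equals $p$th-root regularization, and Chu et al. (2024) give sufficient conditions for general transport costs. Shafiee et al. (2023) reduce the inner problem to one dimension, and Stefansson et al. (2026) treat least squares for all $p\ge2$. With support constraints, there are semidefinite hierarchies (Dizon et al. 2026), piecewise affine approximations (Hsieh and Gan 2026) and bounds from concave majorants of the growth of the loss (Chu 2026). Selvi et al. (2022) prove hardness for categorical features when nonconvex losses are allowed. To our knowledge, it has remained open which convex losses give tractable models under support constraints.

In this paper, we answer this question for all semialgebraic convex losses and all rational orders (Theorem 3). For the losses $\ell^p$ of Sim et al. with $\inf\ell=0$, the answer is simple. If $\ell$ is piecewise affine, the robust model itself is a conic program of the same order of size as their approximation (Theorem 2). For every other computable, piecewise smooth $\ell$, it is NP-hard. We also find the worst-case error of their approximation, and an exact convex program for every differentiable loss on the tractable side.

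Our reduction borrows an idea from Pardalos and Vavasis (1991) and Matsui (1996): one can design a polytope whose planar projection touches a parabola only at binary points. The main new step is to identify when such a polytope can be placed where optimal transport reaches it, and to show that an efficient algorithm exists whenever it cannot.

**Notation.** We write $[S]=\{1,\dots,S\}$ and $x^+=\max\{x,0\}$. The dual of the transport norm $\|\cdot\|$ is $\|\cdot\|_*$. Random variables carry a tilde. A quantity is $2^{\mathrm{poly}}$ if its logarithm is bounded by a polynomial in the input length.

## 2. Robust regression and exact reformulation

The samples $\hat z_s=(\hat x_s,\hat y_s)$, $s\in[S]$, lie in a closed convex set $\mathcal Z\subseteq\mathbb R^{N+1}$. For coefficients $(\alpha,\beta)$, let $\bar\beta=(\beta,-1)$ and define

$$e(z)=\alpha+z^\top\bar\beta,\qquad d_s(z)=\|z-\hat z_s\|,\qquad H(v)=\sup_{z\in\mathcal Z}v^\top z .$$

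For $r>0$ and $p\ge1$, let $\mathcal W_p(r)$ be the set of distributions on $\mathcal Z$ within type-$p$ Wasserstein distance $r$ of the empirical distribution. Given a convex $g:\mathbb R\to\mathbb R_+$ and a convex set $\mathcal D$, the robust regression problem is

$$\inf_{(\alpha,\beta)\in\mathcal D}V(\alpha,\beta),\qquad V(\alpha,\beta)=\sup_{\mathbb P\in\mathcal W_p(r)}\mathbb E_{\mathbb P}\big[g(e(\tilde z))\big].\tag{1}$$

**THEOREM 1 (Blanchet and Murthy 2019).** *We have*

$$V=\inf_{\lambda\ge0}\Big\{\lambda r^p+\frac1S\sum_{s\in[S]}\Gamma_s\Big\},\qquad \Gamma_s=\sup_{z\in\mathcal Z}\big\{g(e(z))-\lambda d_s(z)^p\big\}.$$

The function maximized in $\Gamma_s$ is generally not concave. When $g=\ell^p$, however, the inequality $\Gamma_s\le\tau$ says that $\ell(e(z))\le(\lambda d_s(z)^p+\tau)^{1/p}$ on $\mathcal Z$. The right side is convex in $z$, which leads to our first reformulation.

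**THEOREM 2.** *Let $p>1$, $q=p/(p-1)$ and $g=\ell^p$, where $\ell(w)=\max_{i\in[I]}\{a_iw+b_i\}$ is nonnegative. Then*

$$\begin{aligned}V=\inf\ &\lambda r^p+\frac1S\sum_{s\in[S]}\tau_s\\
\text{s.t. }&a_i\alpha+b_i+\hat z_s^\top\eta_{is}+H(a_i\bar\beta-\eta_{is})\le(1-\omega_{is})^{1/q}\tau_s^{1/p}&&\forall i,s\\
&\|\eta_{is}\|_*\le\omega_{is}^{1/q}\lambda^{1/p}&&\forall i,s\\
&\eta_{is}\in\mathbb R^{N+1},\ \omega_{is}\in[0,1],\ \tau_s\ge0,\ \lambda\ge0&&\forall i,s.\end{aligned}\tag{2}$$

The right sides are weighted geometric means. Program (2) is therefore jointly convex in all variables, including $(\alpha,\beta)$. Apart from $H$ and the dual norm, it uses only three-dimensional power cones. In particular, type-2 robust least squares with a polyhedral support and the Euclidean norm is a second-order cone program.

### Relation to the type-$p$ robust regression model

Raised to the power $p$, the objective of Sim et al. (2021, Theorem 3) is

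$$\bar V=\inf_{\kappa\ge0}\Big(\kappa r+\Big(\frac1S\sum_{s\in[S]}h_s(\kappa)^p\Big)^{1/p}\Big)^p,\qquad h_s(\kappa)=\sup_{z\in\mathcal Z}\{\ell(e(z))-\kappa d_s(z)\}.$$

Their Theorem 4 shows that $V\le\bar V$.

To locate the gap, force all $\omega_{is}$ in (2) to equal one number $\omega\in(0,1)$. Substituting $\kappa=\omega^{1/q}\lambda^{1/p}$ and $h_s=(1-\omega)^{1/q}\tau_s^{1/p}$ gives their constraints. The identity $\inf_\omega\{\omega^{1-p}A^p+(1-\omega)^{1-p}B^p\}=(A+B)^p$ then gives their objective. The next result quantifies the gap.

**PROPOSITION 1.** *Let $g=\ell^p$, where $\ell$ is nonnegative, convex and Lipschitz. Then $\bar V\le2^{p-1}V$. For each $p$ the constant is best possible, even for $\ell(w)=|w|$ and even when the optimal values of the two models are compared.*

## 3. The critical order of a loss function

We now let the loss and the order vary independently.

**DEFINITION 1 (loss function).** A *loss function* is a convex $g:\mathbb R\to\mathbb R_+$ that is $C^3$ near all but finitely many points, called its *breakpoints*. It is *computable* if $g(w)$ can be found within $2^{-k}$ in time polynomial in $k$ and the length of the rational number $w$. It is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients.

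Every nonnegative convex semialgebraic function on $\mathbb R$ is a computable loss function.

**DEFINITION 2 (critical order).** For $a,b\in\mathbb R$, let

$$m_p(a,b)=\inf_{0\le\theta<1}\frac{g(b)-g(a+\theta(b-a))}{1-\theta^p}.$$

The pair $(a,b)$ is a *type-$p$ obstruction* if $b$ is not a breakpoint and

$$p\,m_p(a,b)\,g''(b)>(p-1)\,g'(b)^2.\tag{3}$$

The *critical order* $p^*(g)\in[1,\infty]$ is the supremum of the orders $p\ge1$ that admit an obstruction. It equals 1 if there are none.

Condition (3) has a geometric meaning. For a level $c$, put

$$\psi_c=\big((g-c)^+\big)^{1/p}.$$

Call a point $b$ with $g(b)>c$ *visible from $a$ at level $c$* if

$$\psi_c(a+\theta(b-a))\le\theta\,\psi_c(b)\qquad\forall\theta\in[0,1].$$

This says that the graph of $\psi_c$ never rises above the segment from $(a,0)$ to $(b,\psi_c(b))$. It is equivalent to $g(b)-c\le m_p(a,b)$. Away from breakpoints, $\psi_c''(b)$ has the sign of $p(g(b)-c)g''(b)-(p-1)g'(b)^2$. Hence

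$$\text{there is no type-}p\text{ obstruction}\iff\psi_c''(b)\le0\text{ at every visible non-breakpoint }b,\text{ for all }a,c.\tag{4}$$

**PROPOSITION 2.** *A loss function $g$ has a type-$p$ obstruction if and only if $1\le p<p^*(g)$. Moreover:*

1. *$p^*(g)=1$ if and only if $g$ is piecewise affine.*
2. *If $\ell$ is a loss function with $\inf\ell=0$, then $p\ge p^*(\ell^p)$ if and only if $\ell$ is piecewise affine.*
3. *For $k\ge1$, the critical order of $\ell^k$ is $k$ for the absolute and hinge losses, $2k$ for the Huber loss, and $\infty$ for the logistic loss $\log(1+\exp(-w))$.*
4. *For $g(w)=|w|+|w|^3$ we have $3<p^*(g)<4$, although $g^{1/p}$ is strictly convex near $w=1$ for every $p<4$.*

The last example shows that visibility matters. Neither the growth exponent of $g$ nor the piecewise concavity of $g^{1/p}$ gives the correct threshold.

For our main result, fix $g$, a rational $p\ge1$ and an $L^\nu$ transport norm, where $\nu\ge1$ is rational or infinite. The input consists of rational samples, a rational radius, rational polytopes $\mathcal Z$ and $\mathcal D$ given by inequalities, and an accuracy $\epsilon>0$ written in binary. Polynomial time therefore includes polynomial dependence on $\log(1/\epsilon)$.

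**THEOREM 3.**

1. *If $g$ is semialgebraic and $p\ge p^*(g)$, then an $\epsilon$-optimal solution of Problem (1), and its optimal value within $\epsilon$, can be computed in polynomial time.*
2. *If $g$ is computable and $p<p^*(g)$, then computing the optimal value within $\epsilon$ is NP-hard, even when $S=1$ and $\mathcal D=\{0\}$.*
3. *Suppose in part 2 that also $g(w)\to\infty$ as $|w|\to\infty$. Then the problem is NP-hard with a constant number of samples for any choice of sets $\mathcal D\ni0$, including unconstrained coefficients.*

Unless $\mathrm P=\mathrm{NP}$, a semialgebraic loss thus gives a polynomially solvable model exactly when $p\ge p^*(g)$. Together with Proposition 2, the theorem has the following consequence for the setting of Sim et al.

**COROLLARY 1.** *Let $\ell$ be a computable loss function with $\inf\ell=0$, let $p\ge1$ be rational, and let $g=\ell^p$. If $\ell$ is piecewise affine with rational coefficients, Problem (1) is solvable in polynomial time. If $\ell$ is not piecewise affine, it is NP-hard.*

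For $p=1$, this explains why the known reformulations with general polyhedral supports stop at piecewise affine losses.

The hardness concerns high accuracy only. Suppose $\ell\le B$ on the interval of attainable residuals. Interpolate $\ell$ at the endpoints of this interval, at a minimizer, and wherever it crosses a level $\epsilon(1+\epsilon)^j$, $j\ge0$. For $\epsilon\le1$, the interpolant has $O(\epsilon^{-1}\log(2+B/\epsilon))$ pieces and lies between $\ell$ and $(1+\epsilon)\ell+\epsilon$. Applying Theorem 2 to its positive part gives a value whose $p$th root lies between $V^{1/p}$ and $(1+\epsilon)V^{1/p}+\epsilon$.

### Differentiable loss functions

The algorithm in Theorem 3 uses the ellipsoid method. For differentiable losses there is an explicit convex program, valid for every norm and every closed convex support, and $g$ need not be semialgebraic. For $\sigma\in\{-1,1\}$, define the nondecreasing convex function

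$$g_\sigma(u)=\inf\{g(w):\sigma w\ge u\}.$$

**THEOREM 4.** *Let $g$ be a loss function that is differentiable wherever $g>\inf g$, and let $p\ge p^*(g)$. Then*

$$\begin{aligned}V=\inf\ &\lambda r^p+\frac1S\sum_{s\in[S]}\tau_s\\
\text{s.t. }&\sigma\alpha+\hat z_s^\top\eta_{\sigma s}+H(\sigma\bar\beta-\eta_{\sigma s})\le u_{\sigma s},\quad\|\eta_{\sigma s}\|_*\le\kappa_{\sigma s}&&\forall\sigma,s\\
&\sup_{d\ge0}\{g_\sigma(u_{\sigma s}+\kappa_{\sigma s}d)-\lambda d^p\}\le\tau_s&&\forall\sigma,s,\end{aligned}\tag{5}$$

*where the infimum is over $\lambda\ge0$ and $\tau,\eta,u,\kappa$.*

The last constraint describes a convex subset of $\mathbb R^4$ that does not depend on the data or the support. For example, take $p=2$ and the Huber loss with threshold 1, so that $g_\sigma(u)=\max_{0\le y\le1}\{uy-y^2/2\}$. The constraint then asks for a $v\ge0$ such that $\kappa^2\le4\lambda v$ and $uy+(v-\frac12)y^2\le\tau$ for all $y\in[0,1]$. Both conditions are second-order cone representable.

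## 4. Binary classification

In the classification model of Sim et al. (2021), each group $i\in[2]$ has its own samples, support $\mathcal Z_i$ and Wasserstein ball. The prior of group 1 lies in $[\underline q_1,\bar q_1]$. Let $V_i$ be the worst-case loss in (1) for group $i$, with $e(z)=(-1)^i(\alpha+z^\top\beta)$. The $p$th power of their exact objective is

$$\max_{q_1\in\{\underline q_1,\bar q_1\}}\{q_1V_1+(1-q_1)V_2\}.\tag{6}$$

The proofs of Theorem 2, Theorem 3(1) and Theorem 4 use only that $e$ is affine in $z$, with coefficients affine in $(\alpha,\beta)$. They therefore apply to each $V_i$, and hence to (6). In particular, (2) gives an exact conic model for the squared hinge loss with group-specific supports.

Theorem 3(2) also carries over: take equal priors, a single coefficient vector, and a one-point support for one group. Thus evaluating the worst-case logistic loss of a given classifier over a polytope is NP-hard at every rational order.

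The exact model also avoids a defect of the surrogate in Theorem 8(1) of Sim et al. (2021), which need not be an upper bound when $p>1$. Take the hinge loss, equal priors, $\mathcal D=\{(0,1)\}$, $\mathcal Z_1=\{-1\}$, and $\mathcal Z_2=\mathbb R$ with one sample at 1. The $p$th root of (6) is $2^{-1/p}r$. Their Problem (23) attains the smaller value $r/2$ at $(\kappa_1,\kappa_2)=(0,1)$.

## 5. Conclusion

For semialgebraic convex losses and polytope supports, one number attached to the loss separates the polynomially solvable Wasserstein orders from the NP-hard ones. For powers of piecewise affine losses, the approximation of Sim et al. can be replaced by an exact conic program.

Our hard instances use general polytopes, so special supports such as boxes may be easier. For monotone losses such as the logistic loss, we have proved hardness of evaluation and of constrained training. Hardness of unconstrained training for these losses is not settled here.

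## References

Basu, S., R. Pollack, M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer.

Belbasi, R., A. Selvi, W. Wiesemann. 2023. It's all in the mix: Wasserstein classification and regression with mixed features. arXiv:2312.12230.

Blanchet, J., Y. Kang, K. Murthy. 2019. Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability* **56**(3) 830–857.

Blanchet, J., K. Murthy. 2019. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* **44**(2) 565–600.

Chu, H. T. M. 2026. Concave certificates: Geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311.

Chu, H. T. M., M. Lin, K.-C. Toh. 2024. Wasserstein distributionally robust optimization and its tractable regularization formulations. arXiv:2402.03942.

Dizon, N. D., Q. Y. Huang, T. D. Chuong, G. Li, V. Jeyakumar. 2026. Convergent lifted Lasserre hierarchy of SDPs for minimizing expectation of piecewise polynomial loss over Wasserstein balls. arXiv:2602.20660.

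Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* **49**(4) 263–265.

Hsieh, C.-H., R. Gan. 2026. Certified high-dimensional Wasserstein robust portfolio optimization. arXiv:2608.07032.

Kuhn, D., S. Shafiee, W. Wiesemann. 2025. Distributionally robust optimization. *Acta Numerica* **34**. arXiv:2411.02549.

Matsui, T. 1996. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization* **9** 113–119.

Mohajerin Esfahani, P., D. Kuhn. 2018. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming* **171** 115–166.

Pardalos, P. M., S. A. Vavasis. 1991. Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization* **1** 15–22.

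Selvi, A., M. R. Belbasi, M. B. Haugh, W. Wiesemann. 2022. Wasserstein logistic regression with mixed features. *Advances in Neural Information Processing Systems* **35**.

Shafiee, S., L. Aolaritei, F. Dörfler, D. Kuhn. 2023. New perspectives on regularization and computation in optimal transport-based distributionally robust optimization. arXiv:2303.03900.

Shafieezadeh-Abadeh, S., D. Kuhn, P. Mohajerin Esfahani. 2019. Regularization via mass transportation. *Journal of Machine Learning Research* **20**(103) 1–68.

Sim, M., L. Zhao, M. Zhou. 2021. Tractable robust supervised learning models. Manuscript of December 9, Optimization Online.

Stefansson, E., D. Vävinggren, A. H. Ribeiro. 2026. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449.

Wu, Q., J. Y.-M. Li, T. Mao. 2022. On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716.

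## A. Proof of Results

We use four standard facts.

- **(F1) Sandwich theorem.** Let $f$ be affine, let $\phi$ be finite and convex, and suppose $f\le\phi$ on $\mathcal Z$. Then some affine function is at least $f$ on $\mathcal Z$ and at most $\phi$ everywhere.
- **(F2) Hoffman's bound** (Hoffman 1952). The distance from a point to a nonempty polyhedron with a rational constraint matrix is at most $2^{\mathrm{poly}}$ times the largest constraint violation. The factor does not depend on the right-hand side.
- **(F3) Ellipsoid method** (Grötschel et al. 1988, Theorem 4.3.13, applied in the affine hull). If a finite convex function on a Euclidean space can be evaluated to any accuracy in polynomial time, then it can be minimized to any accuracy over a rational polytope in polynomial time.
- **(F4) Real algebraic computation** (Basu et al. 2006). A fixed first-order formula over the reals with rational coefficients has a quantifier-free equivalent. The real roots of rational univariate polynomials can be ordered and approximated in polynomial time, and the signs of the polynomials at and between these roots can be determined in polynomial time.

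*Proof of Theorem 2.* By Theorem 1, $V$ is the infimum of the objective of (2) over $\lambda,\tau\ge0$ satisfying

$$a_ie(z)+b_i\le(\lambda d_s(z)^p+\tau_s)^{1/p}\qquad\forall z\in\mathcal Z,\ i\in[I],\ s\in[S].\tag{7}$$

The constraints of (2) bound the left side of (7) by $\omega_{is}^{1/q}\lambda^{1/p}d_s(z)+(1-\omega_{is})^{1/q}\tau_s^{1/p}$. They therefore imply (7), by Hölder's inequality.

Conversely, suppose (7) holds. We may assume $\lambda,\tau_s>0$, since this does not change the infimum. Fix $i$ and $s$. By (F1), an affine function $\eta^\top(z-\hat z_s)+u$ lies between the two sides of (7). This means that

$$a_i\alpha+b_i+\hat z_s^\top\eta+H(a_i\bar\beta-\eta)\le u,\qquad \|\eta\|_*d+u\le(\lambda d^p+\tau_s)^{1/p}\quad\forall d\ge0.$$

Letting $d\to\infty$ shows that $\|\eta\|_*=\omega^{1/q}\lambda^{1/p}$ for some $\omega\in[0,1]$. Now choose $d$ with $\lambda d^p=\tau_s\omega/(1-\omega)$, or let $d\to\infty$ if $\omega=1$. This gives $u\le(1-\omega)^{1/q}\tau_s^{1/p}$, so the constraints of (2) hold. ∎

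*Proof of Proposition 1.* For $\kappa=\lambda^{1/p}$ and $z\in\mathcal Z$,

$$\ell(e(z))\le(\lambda d_s(z)^p+\Gamma_s)^{1/p}\le\kappa d_s(z)+\Gamma_s^{1/p}.$$

Thus $0\le h_s(\kappa)\le\Gamma_s^{1/p}$, and so $\bar V\le2^{p-1}(\lambda r^p+\frac1S\sum_s\Gamma_s)$. Taking the infimum over $\lambda$ proves the bound.

For sharpness, let $\ell(w)=|w|$, $\mathcal Z=\{0\}\times[-1,1]$ and $r^p=2/S$. Take one response at $1$, one at $-1$, and the others at $0$. Both objectives are convex and even in $\alpha$ and do not depend on $\beta$, so $\alpha=0$ is optimal for both. Choosing $\lambda=1$ gives $V\le2r^p$.

We have $h_s(\kappa)=1$ for the two extreme samples and $h_s(\kappa)=(1-\kappa)^+$ for the others. Hence

$$\bar V^{1/p}\ge\inf_{\kappa\ge0}\big\{\kappa r+\max\{r,1-\kappa\}\big\}=(2-r)r.$$

Therefore $\bar V/V\ge(2-r)^p/2$, which tends to $2^{p-1}$ as $S\to\infty$. ∎

*Proof of Proposition 2.* Suppose $b$ is not a breakpoint. The quotient defining $m_p$ extends to $\theta=1$ with value $(b-a)g'(b)/p$, and the extension is jointly continuous in $(a,b,p,\theta)$. Hence $m_p(a,b)$ is continuous in $(a,b,p)$, and

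$$m_p(a,b)\le\min\{g(b)-g(a),\ (b-a)g'(b)/p\}.\tag{8}$$

By continuity, an obstruction survives a small increase of $p$. An obstruction has $m_p>0$, so decreasing $p$ cannot decrease $m_p$, while it does decrease $(p-1)/p$. The orders that admit an obstruction therefore form the interval $[1,p^*(g))$.

*Part 1.* Convexity gives $m_1(a,b)=g(b)-g(a)$. A type-1 obstruction thus exists exactly when $g''(b)>0$ for some $b$ with $g(b)>\inf g$. This happens exactly when $g$ is not piecewise affine.

*Two tests.* Put $f=g^{1/p}$. At non-breakpoints where $g>0$,

$$pgg''-(p-1)(g')^2=p^2f^{2p-1}f''.$$

(A) If $f''\le0$ at all such points, there is no obstruction, because $m_p(a,b)\le g(b)$.

(B) Suppose $f$ is convex on an interval $J$ with $\inf_Jf=0$, and $f(b),f''(b)>0$ at a non-breakpoint $b\in J$. Choose $a\in J$ with $f(a)=\varepsilon f(b)$, where $\varepsilon\ge0$ is small. Then

$$g(a+\theta(b-a))\le g(b)\big((1-\varepsilon)\theta+\varepsilon\big)^p\le g(b)\big((1-\varepsilon)\theta^p+\varepsilon\big).$$

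Hence $m_p(a,b)\ge(1-\varepsilon)g(b)$, and $(a,b)$ is an obstruction for small enough $\varepsilon$.

*Parts 2 and 3.* Applying the tests with $f=\ell$ proves part 2. Applying them with $f=\ell^{k/p}$ gives the values for the absolute and hinge losses.

The square root of the Huber loss is piecewise concave and is a multiple of $|w|$ near zero. So (A) applies when $p\ge2k$, and (B) applies when $p<2k$.

For the logistic loss, $\ell\to0$ and $\ell\ell''/(\ell')^2\to1$ as $w\to\infty$. Every positive power of $\ell$ therefore has a positive second derivative on a half-line $[b_0,\infty)$, and (B) applies.

*Part 4.* We have $g\le2$ on $[-1,1]$. On $[1,\infty)$, the derivative of $(g(w)-2)/(w+1)^3$ has the sign of $3w^2-2w+7>0$. So for $p=3$, the point 7 is visible from $-1$ at level 2, and $m_3(-1,7)\ge348$. Since $3\cdot348\cdot42>2\cdot148^2$, we obtain $p^*>3$.

On $w>0$, the ratio $gg''/(g')^2=6w^2(1+w^2)/(1+3w^2)^2$ increases to $3/4$ at $w=1$ and then decreases. This proves the claim about strict convexity. Suppose obstructions $(a_j,b_j)$ existed for orders $p_j\uparrow4$, where $b_j>0$ by symmetry. The first bound in (8) forces $b_j\to1$ and $a_j\to0$. The second gives $(b_j-a_j)g''(b_j)>(p_j-1)g'(b_j)$, whose limit is $6\ge12$. Hence $p^*<4$. ∎

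*Proof of Theorem 3(1).* We first show how to evaluate $\Gamma_s$ at a rational point $(\alpha,\beta,\lambda)$.

*Step 1: reduction to one variable.* Let $a=e(\hat z_s)$. The interval $J=e(\mathcal Z)$ is found by linear programming. If $\lambda=0$, then $\Gamma_s$ is the larger value of $g$ at the endpoints of $J$. If $\lambda>0$, define

$$t(w)=\lambda^{1/p}\min\{d_s(z):z\in\mathcal Z,\ e(z)=w\},\qquad w\in J.$$

Then $\Gamma_s=\max_J(g-t^p)$. The function $t$ is convex and vanishes only at $a$. It is Lipschitz by (F2) and can be evaluated by (F3).

A semialgebraic $g$ grows at most polynomially, and $|w-a|\le\|\bar\beta\|_*\lambda^{-1/p}t(w)$. We can therefore compute a number $B=2^{\mathrm{poly}}$ such that, on $J$, both $g$ and $t$ are $B$-Lipschitz, $g\le B$, and $|g(w)-g(a)|\le Bt(w)$.

*Step 2: only concave pieces need to be examined.* For rational $c\ge g(a)+\epsilon$, let $E_c$ be the set of $w\in J$ with $g(w)>c$ such that $w$ is a breakpoint or $\psi_c''(w)\le0$. Put $\mu_c=\sup_{E_c}(\psi_c-t)$, with $\sup\emptyset=-\infty$. We claim that

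$$\Gamma_s\le c\ \Longrightarrow\ \mu_c\le0,\qquad\quad\Gamma_s\ge c+\epsilon\ \Longrightarrow\ \mu_c\ge\frac{\epsilon^2}{pB^2}.\tag{9}$$

The first implication is immediate. For the second, consider the compact set $\{w\in J:g(w)\ge c\}$, which does not contain $a$. Let $b$ maximize $\psi_c/t$ on this set, and call the maximum $\varrho$. Some point of the set satisfies $t^p\le g-c-\epsilon$, so

$$\varrho\ge(1-\epsilon/B)^{-1/p}\ge1+\epsilon/(pB).$$

Also $t(b)\ge(g(b)-g(a))/B\ge\epsilon/B$. Hence $\psi_c(b)-t(b)=(\varrho-1)t(b)\ge\epsilon^2/(pB^2)$.

Since $t$ is convex and $t(a)=0$, for every $\theta\in[0,1]$ we have

$$\psi_c(a+\theta(b-a))\le\varrho\,t(a+\theta(b-a))\le\theta\varrho\,t(b)=\theta\psi_c(b).$$

So $b$ is visible from $a$. There is no obstruction, so (4) gives $b\in E_c$. This proves (9).

*Step 3: computing $\Gamma_s$.* Apart from the condition $w\in J$, the set $E_c$ is defined by a fixed formula in $(w,c)$. By (F4), we can decompose it in polynomial time into a bounded number of points and open intervals, where the intervals contain no breakpoints. On each interval, $\psi_c-t$ is concave.

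Moving $w$ by $h$ changes $\psi_c-t$ by at most $(Bh)^{1/p}+Bh$. We may therefore replace the points and intervals by nearby rational points of $J$ and rational subintervals, using polynomially many bits.

On each subinterval we use trisection search. If function values are known within $\epsilon'$, concavity shows that each discarded third lowers the maximum by at most $2\epsilon'$. Thus $\mu_c$ can be found within $\epsilon^2/(3pB^2)$ in polynomial time.

By (9), this certifies either $\Gamma_s>c$ or $\Gamma_s<c+\epsilon$. Since $g(a)\le\Gamma_s\le B$, bisection on $c$ finds $\Gamma_s$ within $O(\epsilon)$.

*Step 4: the outer problem.* The function $\lambda r^p+\frac1S\sum_s\Gamma_s$ is jointly convex in $(\alpha,\beta,\lambda)$. To extend it convexly to $\lambda<0$, replace $-\lambda d_s^p$ by $\max\{-\lambda d_s^p,-\lambda K\}$, where $K\ge(\operatorname{diam}\mathcal Z)^p$. For negative $\lambda$, this only adds $-\lambda K$ to the value of $\Gamma_s$ at $\lambda=0$.

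Since $\Gamma_s\ge0$, comparison with $\lambda=0$ lets us restrict $\lambda$ to an interval $[0,2^{\mathrm{poly}}]$. Theorem 1 and (F3) complete the proof. ∎

*Proof of Theorem 3(2).* We reduce from 3-SAT. Use $w=-y$ as the last coordinate, so that $e(z)=w$ at $(\alpha,\beta)=0$.

By continuity, there is an obstruction $(a,b)$ with rational entries. Reflecting $g$ and the response if necessary, assume $a<b$. Choose a rational $c$ with

$$\frac{(p-1)g'(b)^2}{p\,g''(b)}<g(b)-c<m_p(a,b).\tag{10}$$

Then $\psi=\psi_c$ is $C^3$ near $b$, and $\psi(b),\psi'(b),\psi''(b)>0$. The numbers $a,b,c$ and all implied constants below depend only on $g$ and $p$.

*Step 1: a polytope above a parabola.* Take a formula with three literals per clause and variables $\xi_1,\dots,\xi_n$. By adding unused variables, we may assume that $n$ is large and that $\xi_1$ occurs in no clause.

Let $\Pi$ be the polytope in the variables $\xi_j\in[0,1]$ and $\xi_{jk}\in[0,1]$, $j<k$, defined as follows. We require $\xi_{jk}\ge\xi_j+\xi_k-1$, and we require the literal values ($\xi_j$ or $1-\xi_j$) in each clause to sum to at least 1. The point with all coordinates $1/2$ lies in $\Pi$. Define

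$$u=\sum_j4^{-j}\xi_j,\qquad v=\sum_j16^{-j}\xi_j+2\sum_{j<k}4^{-j-k}\xi_{jk}.$$

Both lie in $[0,1]$. On $\Pi$ we have

$$\xi_j\xi_k-\xi_{jk}\le\min\{\xi_j\xi_k,(1-\xi_j)(1-\xi_k)\}\le\xi_j(1-\xi_j).$$

Since $\sum_{k>j}4^{-k}\le4^{-j}/3$, it follows that

$$v-u^2\ge\frac13\sum_j16^{-j}\xi_j(1-\xi_j).$$

If no $\xi_j$ lies in $[1/3,2/3]$, then rounding satisfies every clause. So for an unsatisfiable formula, $v-u^2\ge\frac2{27}16^{-n}$ throughout $\Pi$.

For a satisfiable formula, take a satisfying assignment and set $\xi_{jk}=\xi_j\xi_k$. The two choices of $\xi_1$ give two points with $v=u^2$, one with $u\le1/12$ and one with $u\ge1/4$.

*Step 2: fitting the polytope to $\psi$.* Let $\delta=32^{-n}$. Compute $\psi(b+\delta u)$ within $\delta^3$ at $u=0,\frac12,1$, and interpolate by a quadratic. By Taylor's theorem, its rational coefficients $q_0,q_1,q_2$ are within $O(\delta^3)$ of $\psi(b)$, $\delta\psi'(b)$ and $\delta^2\psi''(b)/2$. The affine functions

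$$W=b+\delta u,\qquad T=q_0+q_1u+q_2v$$

therefore satisfy

$$T-\psi(W)=q_2(v-u^2)+O(\delta^3)\quad\text{on }\Pi.\tag{11}$$

Set $M=n^2/\delta^3$, $\rho=q_0+q_1/6$, $r=M\rho$ and $\lambda=M^{-p}$. The support is the pyramid

$$\mathcal Z_0=\big\{\big(\theta,\ \theta\xi,\ \theta MT(\xi),\ a+\theta(W(\xi)-a)\big):\theta\in[0,1],\ \xi\in\Pi\big\}.$$

Homogenizing the inequalities of $\Pi$ describes $\mathcal Z_0$ by a linear system of polynomial size. The only sample is the apex $\hat z=(0,a)$. The distance $d$ from the apex to a point of $\mathcal Z_0$ satisfies

$$\theta T\le d/M\le\theta T+O(\delta^3).\tag{12}$$

*Step 3: the satisfiable case.* Take the two points from Step 1, with $\theta=1$. By (11) and (12), each satisfies $d/M=\psi(W)+O(\delta^3)$. Moreover,

$$d/M-\rho=\delta\psi'(b)(u-1/6)+O(\delta^2),$$

which has opposite signs at the two points. Some mixture $\mathbb P$ of them therefore satisfies

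$$\mathbb E_{\mathbb P}[d^p]=r^p,\qquad\mathbb E_{\mathbb P}[g(w)]=c+\mathbb E_{\mathbb P}[\psi(W)^p]=c+\rho^p+O(\delta^3).\tag{13}$$

Hence $V(0)\ge c+\rho^p-O(\delta^3)$.

*Step 4: the unsatisfiable case.* Since $\delta^216^{-n}=2^n\delta^3$, the first term in (11) dominates the error term. So there is a $\gamma=\Theta(2^n\delta^3)$ such that $g(W)\le c-\gamma+T^p$ on $\Pi$. By (10) and continuity, we also have $g(W)-m_p(a,W)\le c-\gamma$ for large $n$. The definition of $m_p$ now gives

$$g(a+\theta(W-a))\le\theta^pg(W)+(1-\theta^p)\big(g(W)-m_p(a,W)\big)\le c-\gamma+(\theta T)^p.$$

Together with (12), this yields

$$g(w)-\lambda d^p\le c-\gamma\quad\text{on }\mathcal Z_0.\tag{14}$$

By Theorem 1, $V(0)\le c+\rho^p-\gamma$. Since $\gamma/\delta^3\to\infty$, computing $V(0)$ within $\delta^3$ decides satisfiability. ∎

*Proof of Theorem 3(3).* We keep the construction above. We add a mirror image to control $\beta$, and further samples to control $\alpha$.

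Fix a rational $C>\max\{g(a),g(b+1)\}$. The equation $g=C$ has one solution below $a$ and one above $b+1$. By bisection, find rational $w_-<a$ and $w_+>b+1$ between these solutions and within $\delta^3$ of them. Then $g\le C$ on $[w_-,w_+]$, and $g(w_\pm)=C-O(\delta^3)$.

Let $g'$ denote a fixed choice of subgradients. The slopes $g'(w_-)<0<g'(w_+)$ are bounded away from zero as $n$ grows. So there is a constant $S$ with

$$(S-2)\min\{-g'(w_-),g'(w_+)\}\ge2\sup_{[a,b+1]}|g'|.\tag{15}$$

Write $\mathcal Z_0=\{(x,w):Ax+wh\le f\}$. Let $X$ be a box, symmetric about 0, that contains its $x$-projection. Choose $K>0$ such that $Ax+wh\le f+K\mathbf 1$ on $X\times[w_-,w_+]$. For a large $R=2^{\mathrm{poly}}$, define

$$\mathcal Z=\big\{(x,\zeta,w)\in X\times[-R,R]\times[w_-,w_+]:\ \sigma Ax+wh\le f+K(1-\sigma\zeta/R)\mathbf 1,\ \ \sigma=\pm1\big\}.$$

The slice $\zeta=R$ is $\mathcal Z_0$, the slice $\zeta=-R$ is its mirror image in $x$, and the slice $\zeta=0$ is $X\times[w_-,w_+]$.

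The samples are $(0,R,a)$, $(0,-R,a)$ and $S-2$ copies of $(0,0,a)$. Choose a rational radius $r_1$ with

$$0\le Sr_1^p-2r^p-(S-2)(w_+-w_-)^p\le1.$$

Since $\lambda\le\delta^3$, we have $\lambda Sr_1^p=2\rho^p+O(\delta^3)$. Put $L=2(c+\rho^p)+(S-2)C$.

*Satisfiable case.* Move the two outer samples within their slices, according to the distribution in (13) and its mirror image. Split each central sample between $(0,0,w_-)$ and $(0,0,w_+)$. By (15), the proportions can be chosen so that the resulting distribution has $\mathbb E[g'(w)]=0$.

This distribution lies in $\mathcal W_p(r_1)$. By symmetry it also satisfies $\mathbb E[g'(w)(x,\zeta)]=0$. The subgradient inequality then gives, for every $(\alpha,\beta)$,

$$S\,V(\alpha,\beta)\ge S\,\mathbb E\big[g(w+\alpha+\beta^\top(x,\zeta))\big]\ge S\,\mathbb E[g(w)]\ge L-O(\delta^3).$$

*Unsatisfiable case.* Take $(\alpha,\beta)=0$. The central samples have $\Gamma_s\le C$. Now consider the sample $(0,R,a)$ and a point $(x,\zeta,w)\in\mathcal Z$.

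If $\lambda(R-\zeta)^p\ge C$, then $g(w)-\lambda d_s^p\le0\le c-\gamma$, where the last inequality follows from (14) at the apex.

Otherwise, $(x,w)$ violates the inequalities of $\mathcal Z_0$ by at most $KMC^{1/p}/R$. By (F2), we can choose $R$ so that every such point is within $\delta^3$ of $\mathcal Z_0$. The left side of (14) is $O(1)$-Lipschitz near $\mathcal Z_0$, because $d/M=O(1)$ there. Deleting the coordinate $\zeta$ does not increase distances. Hence $g(w)-\lambda d_s^p\le c-\gamma+O(\delta^3)$.

The other outer sample is symmetric, so Theorem 1 gives $S\,V(0)\le L-2\gamma+O(\delta^3)$. For every $\mathcal D\ni0$, the optimal values in the two cases are therefore separated by $\Omega(2^n\delta^3)$. ∎

*Proof of Theorem 4.* By (F1), the first line of constraints in (5) can be met by some $\eta_{\sigma s}$ exactly when $\kappa_{\sigma s}\ge0$ and

$$\sigma e(z)\le u_{\sigma s}+\kappa_{\sigma s}d_s(z)\qquad\forall z\in\mathcal Z.\tag{16}$$

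Since $g(w)=\max_\sigma g_\sigma(\sigma w)$, every feasible point of (5) satisfies $\Gamma_s\le\tau_s$. So the infimum in (5) is at least $V$.

For the converse, it suffices to construct $u$ and $\kappa$ when $\lambda>0$ and $c:=\tau_s>\Gamma_s$. By symmetry, take $\sigma=1$. Let $a=e(\hat z_s)$, so that $g(a)<c$. If $g\le c$ on $[a,\infty)$, then $g_1\le c$ everywhere, and we take $u=a$ and $\kappa=\|\bar\beta\|_*$. Otherwise $g$ crosses $c$ at a unique point $w_c>a$, and $g$ is $C^1$ with $g'>0$ on $[w_c,\infty)$.

*Step 1: the visible points form an interval.* For $w\ge w_c$, define

$$R_c(w)=\frac{g(w)-c}{(w-a)^p},\qquad G(w)=g(w)-\frac{(w-a)g'(w)}p.$$

The derivative $R_c'$ has the sign of $c-G$. A point $b>w_c$ is visible from $a$ at level $c$ exactly when it maximizes $R_c$ on $[w_c,b]$. In that case $G(b)\le c$.

Let $b$ be visible, and suppose that $c'=\max_{[w_c,b]}G$ exceeds $c$. Let $w_1<b$ attain this maximum. Then $R_{c'}$ is nondecreasing on $[w_c,b]$, and $g(w_1)>G(w_1)=c'$. Every point of $[w_1,b]$ is therefore visible at level $c'$. By (4) and differentiability, $\psi_{c'}$ is concave on $[w_1,b]$. It follows that

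$$(w-a)\psi_{c'}'(w)-\psi_{c'}(w)=(g(w)-c')^{1/p-1}(c'-G(w))$$

is nonincreasing there. But this function is zero at $w_1$ and positive at $b$, a contradiction.

Hence $G\le c$ on $[w_c,b]$, so all of $(w_c,b]$ is visible. The visible points to the right of $w_c$, together with $w_c$, thus form an interval $I$. By (4), $\psi_c$ is concave on $I$.

For any $w>w_c$, a maximizer $b$ of $R_c$ on $[w_c,w]$ lies in $I\setminus\{w_c\}$ and satisfies

$$\psi_c(w)\le\frac{w-a}{b-a}\,\psi_c(b).\tag{17}$$

*Step 2: separation.* Consider the convex sets

$$K_1=\{(w,d):w\le e(z),\ d\ge d_s(z)\text{ for some }z\in\mathcal Z\},\qquad K_2=\{(w,d):w\in I,\ \lambda^{1/p}d<\psi_c(w)\}.$$

They are disjoint, because $\psi_c$ increases on $[w_c,\infty)$ and $\psi_c(e(z))\le\lambda^{1/p}d_s(z)$ on $\mathcal Z$. So there are $(\mu,\kappa)\ne0$ and $u$ such that $\mu w-\kappa d\le u$ on $K_1$ and $\mu w-\kappa d\ge u$ on $K_2$.

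The recession directions of $K_1$ give $\mu,\kappa\ge0$, and $(a,0)\in K_1$ gives $u\ge\mu a$. Since $K_2$ contains a point with $d>0$, we cannot have $\mu=0$. Normalize to $\mu=1$. Then (16) holds, $a\le u\le w_c$, and

$$\kappa\lambda^{-1/p}\psi_c(w)\le w-u\tag{18}$$

for all $w\in I$. The ratio $(w-u)/(w-a)$ is nondecreasing for $w>a$, so (17) extends (18) to all $w\ge w_c$.

Finally, let $d\ge0$ and $w=u+\kappa d$. If $w\le w_c$, then $g_1(w)\le g(w_c)=c$. If $w>w_c$, then $\kappa>0$, and (18) gives $g_1(w)\le g(w)\le c+\lambda d^p$. Thus the last constraint of (5) holds. ∎
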